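# THE COST OF CONNECTEDNESS IN MINIMAX THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games whose payoff is quasi-concave–convex and 1-Lipschitz along given paths, and which are accessible only through their paths, payoffs and best replies. For fixed $k\ge2$, carrying out the minimax theorem for $k$ given strategies to accuracy $\varepsilon\to0$ requires $(\log 1/\varepsilon)^{\lceil\log_2k\rceil-o(1)}$ operations, even with randomization. The exponent is sharp to within 1 when the payoffs of the $k$ strategies are affine along the opponent's paths. Thus no bound polynomial in $k$ and $\log 1/\varepsilon$ exists, although such bounds hold under the convexity hypotheses of Fan and of Sion.

## 1. Introduction

Our aim is to measure what is lost when convexity is replaced by connectedness in a minimax theorem. The metaminimax theorem of Simons [14] and its two function version by Lin and Yu [11] reach the same conclusion from either hypothesis. We show that the two hypotheses differ greatly in the work needed to find the points whose existence is asserted.

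Minimax theorems are usually sorted into three families: (1) quantitative theorems, such as those of Fan [2] and König [9]; (2) topological theorems, such as those of Wu [19], Tuy [18], Stachó [16], Komornik [8] and Kindler–Trost [7], which grew alongside Sion's theorem [15]; (3) mixed theorems, such as that of Terkelsen [17]. In [11] and [14] all three come from one induction on finite sets. It shows that if each strategy of the maximizer can be held down to a level $\beta$, then any $k$ of them can be held down together. Compactness does the rest.

We count the operations needed to do this with error $\varepsilon$, in the model defined below. Throughout, $k\ge2$, $0<\varepsilon\le1/4$, logarithms have base 2, and
$$n=\log(1/\varepsilon),\qquad h=\lceil\log k\rceil .$$
Theorem 1 gives the lower bound $\big(n/(4h^2\log n)\big)^h$ whenever $n\ge4h^2\log n$. It holds even if the minimizer has a compact convex strategy set and an affine payoff, so that connectedness replaces convexity on one side only. For such affine games, Theorem 3 gives a new procedure using $O\big(k^3n(n+\log h+2)^h\big)$ operations. In Section 3 we compare these bounds with the classical cases. Fan's and Sion's hypotheses allow polynomial bounds. The classical induction gives the exponent $k-1$, with no affinity assumption. Without that assumption we do not determine the true exponent.

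Counting calls to an oracle is the method of Nemirovsky and Yudin [12]. The closest earlier lower bounds are those of Hazan–Koren [5] for finite games with best reply oracles, of Hirsch–Papadimitriou–Vavasis [6] for Brouwer's theorem, and of Etessami–Papadimitriou–Rubinstein–Yannakakis [1], who showed that two nested bisections are optimal for Tarski's theorem in the plane. Zhang–Zhang–Sra [20] prove a minimax theorem in geodesic spaces, and give an algorithm for smooth geodesically convex–concave payoffs. We know of no earlier lower bound for the topological minimax theorems.

We write $\Delta_d$ for the simplex of probability vectors in $\mathbb R^d$, and $s^+=\max\{s,0\}$. The constants in $O(\cdot)$ are absolute.

DEFINITIONS. 1. (After [19] and [16].) An *interval game* consists of sets $X$ and $Y$, a function $f:X\times Y\to[0,1]$, points $e_1,\dots,e_k\in X$, and the following data. There is a *best reply* map $R:X\to Y$ with $f(x,R(x))=\inf_Yf(x,\cdot)$. For all $x,x'\in X$ and $y,y'\in Y$ there are *paths* $[x,x']_t$ from $x$ to $x'$ and $[y,y']_t$ from $y$ to $y'$, $0\le t\le1$, such that
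$$f([x,x']_t,y)\ge\min\{f(x,y),f(x',y)\},\tag{1}$$
$$f(x,[y,y']_t)\le\max\{f(x,y),f(x,y')\},\tag{2}$$
and the left sides of (1) and (2) are 1-Lipschitz functions of $t$.

2. The game is *affine* if $f(e_i,[y,y']_t)$ is an affine function of $t$ for all $i,y,y'$. This is so when $Y$ is a convex set of mixed strategies and its paths are segments.

3. The *minimax problem* is to name, for a given real $\beta$, a true statement among the following two:

(A) there is $x\in X$ with $\inf_Yf(x,\cdot)>\beta$;

(B) there is $y\in Y$ with $f(e_i,y)\le\beta+\varepsilon$ for $i=1,\dots,k$.

Such an $x$ or $y$ is a *witness*. That (A) or (B) always holds is the finite form of the minimax theorem; see Theorem 5.

4. A *procedure* is given $\beta$, $\varepsilon$ and $e_1,\dots,e_k$, and learns about the game only through *operations* on points it has already obtained. An operation produces one of $[x,x']_t$, $[y,y']_t$, $R(x)$ or $f(x,y)$. All other computation is free. A *randomized procedure* is a random choice among countably many procedures. It must answer correctly with probability at least $2/3$ on each game under consideration.

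## 2. Main results

THEOREM 1. *Suppose that $n\ge4h^2\log n$. There is a class of affine interval games on which every procedure for the minimax problem, randomized or not, needs at least*
$$\Big(\frac n{4h^2\log n}\Big)^h$$
*operations in the worst case. Each game of the class has the following properties.*

(i) *$Y$ is a compact convex subset of a locally convex space, its paths are segments, and $f(x,\cdot)$ is affine for every $x$;*

(ii) *$X$ is a metric space, its paths are continuous, $f$ is continuous on $X\times Y$, and $f(\cdot,y)$ is quasi-concave along every path.*

PROOF. Put
$$m=\lceil h\log n\rceil+2,\qquad M=2^m,\qquad b=\Big\lfloor\frac n{2hm}\Big\rfloor,\qquad\delta=\tfrac16M^{-bh}.$$
Since $n\ge2$, the hypothesis gives $n\ge16$. Hence $m\le2h\log n$ and $h+3\le n/2$. It follows that $b\ge1$ and
$$b+1>\frac n{4h^2\log n},\qquad M\ge4(b+1)^h,\qquad\frac\delta k>2^{-n/2-h-3}\ge\varepsilon.\tag{3}$$
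We show that $(b+1)^h$ operations are needed for $\beta=0$.

*Step 1. The games.* Let $X_0$ consist of $k$ distinct points $e_1,\dots,e_k$. To form $X_{j+1}$, attach to $X_j$ a new arc $\gamma$ of length 1 from $u$ to $v$, for each ordered pair $(u,v)$ in $X_j$ that has no arc yet. Parametrize it by $[0,1]$ and put $[u,v]_t=\gamma(t)$. Let $X=\bigcup_jX_j$, with the path metric. The *generation* of $x$ is the least $j$ with $x\in X_j$. Each point outside $X_0$ is interior to exactly one arc, and the ends of that arc have smaller generation.

For each arc $\gamma$ choose half-open intervals
$$[\tfrac13,\tfrac23)=J_\gamma^0\supset J^1_\gamma\supset\dots\supset J_\gamma^{bh},$$
where $J^{j}_\gamma$ is one of the $M$ equal parts of $J_\gamma^{j-1}$. The last interval has length $2\delta$. Let $s_\gamma$ be its midpoint.

Let $Y_0$ be the set of all $y:X\to[0,\delta]$ such that, for every arc $\gamma$, the function $y\circ\gamma$ is 1-Lipschitz, nonincreasing on $[0,s_\gamma]$ and nondecreasing on $[s_\gamma,1]$. Put
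$$Y_1=\Big\{y\in Y_0:\sum_iy(e_i)\le(k-1)\delta\Big\},\qquad f(x,y)=\delta-y(x).$$
Both $Y_0$ and $Y_1$ are nonempty compact convex subsets of $\mathbb R^X$, and their members are 1-Lipschitz on $X$. With segments as paths, they give two games $G_0$ and $G_1$ satisfying (1), (2), the Lipschitz condition, (i) and (ii).

The constant function $\delta$ lies in $Y_0$, so (A) is false in $G_0$. Every $y\in Y_1$ has $\max_if(e_i,y)\ge\delta/k>\varepsilon$, so (B) is false in $G_1$. Our class consists of these games, for all choices of the intervals, with the best replies defined next.

*Step 2. The best replies.* A *visit* is a pair $(z,a)$, where $z\in X$ and $a\ge0$ is an integer called its *order*. A visit to a point of $X_0$ has no successor. Otherwise $z=\gamma(t)$, where $0<t<1$ and $\gamma$ runs from $u$ to $v$. Put $W=J_\gamma^{\,b\min\{a+1,h\}}$.

- If $t$ lies to the left of $W$, the only successor is $(u,a)$.
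- If $t$ lies to the right of $W$, the only successor is $(v,a)$.
- If $t\in W$, the visit *splits*, with successors $(u,a+1)$ and $(v,a+1)$.

For $x\in X$, let $T(x)$ be the tree of visits grown from $(x,0)$. It is finite, because generations decrease along its branches.

Define $y_x:X\to[0,\delta]$ by induction on the generation. Put $y_x(e_i)=\delta$ if $e_i$ is visited in $T(x)$, and $y_x(e_i)=0$ otherwise. Let $\gamma$ run from $u$ to $v$. If some visit to an interior point of $\gamma$ splits, put $y_x=\delta$ on the interior of $\gamma$. If none does, let $l$ be the largest parameter of a visit on $\gamma$ that goes left, and $r$ the smallest parameter of one that goes right. If there is no such visit, take $l=0$ or $r=1$, respectively. Put
$$y_x(\gamma(t))=\max\{\,y_x(u)-(t-l)^+,\ y_x(v)-(r-t)^+,\ 0\,\}.\tag{4}$$

By induction on the generation, $y_x=\delta$ at every visited point. In particular, $y_x$ is constant on each closed arc that carries a split. On any other arc we have $l\le s_\gamma-\delta$ and $r\ge s_\gamma+\delta$, since every $W$ contains $J^{bh}_\gamma$. So the first term of (4) is nonpositive for $t\ge s_\gamma$, and the second is nonpositive for $t\le s_\gamma$. Hence (4) takes the right values at $t=0$ and $t=1$, and has the required monotonicity. It is clearly 1-Lipschitz.

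Thus $y_x\in Y_0$ and $f(x,y_x)=0$. In $G_0$ we put $R(x)=y_x$. In $G_1$ we put $R(x)=y_x$ if $y_x\in Y_1$, and otherwise take any minimizer of $f(x,\cdot)$ on $Y_1$.

If all visits of $T(x)$ have order less than $h$, then $T(x)$ has at most $2^{h-1}<k$ leaves, and some $e_i$ is not visited. Therefore
$$y_x\in Y_1\quad\text{unless $T(x)$ contains a visit of order at least $h$.}\tag{5}$$

*Step 3. What a procedure learns.* Choose each $J^j_\gamma$ uniformly among the $M$ parts of $J^{j-1}_\gamma$, all choices being independent. Run on $G_0$ a deterministic procedure that uses at most $q<(b+1)^h$ operations, performed at times $1,2,\dots$. We even let it see the whole of each function $y_x$ it obtains.

When the procedure asks for $R(x)$, each visit $(\gamma(t),a)$ in $T(x)$ *exposes* those intervals $J^j_\gamma$ for which
$$1\le j\le b\min\{a+1,h\}\quad\text{and}\quad t\in J_\gamma^{j-1}.\tag{6}$$
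Inspecting these intervals in increasing order of $j$ decides the successors of the visit. So $T(x)$ and $y_x$ can be computed by looking at exposed intervals only. Consequently, given all that has been exposed so far, the first unexposed interval of any arc is uniformly distributed among its $M$ possibilities.

Call an operation *lucky* if it produces a point $\gamma(t)$ such that $t$ lies in the first interval of $\gamma$ that is unexposed at that time. The probability that some operation is lucky is at most $q/M<1/4$, by (3). Suppose that none is. Then
$$\text{if $t\in J^j_\gamma$ and $j\ge1$, the point $\gamma(t)$ is obtained only after $J^j_\gamma$ has been exposed.}\tag{7}$$

*Step 4. High orders take long to reach.* Let $\theta(z)$ be the time at which $z$ is first obtained, with $\theta(e_i)=0$. We claim the following for $0\le a\le h$.

$(*)$ *If the tree of a best reply requested at time $\tau$ contains a visit to $z$ of order at least $a$, then $\tau\ge\theta(z)+(b+1)^a$.*

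An interior point of an arc can be obtained only after both of its ends. Hence every visited point was obtained before time $\tau$, which proves $(*)$ for $a=0$.

Assume $(*)$ for some $a<h$, and let $z$ be visited at time $\tau$ with order at least $a+1$. Earlier on the same branch there is a splitting visit $(w,a)$, where $w=\gamma(t)$ and $t\in J_\gamma^{b(a+1)}$. The point $z$ is reached from $\gamma$ by repeatedly passing to ends of arcs. So $z$ was obtained before every interior point of $\gamma$.

Put $\tau_0=\theta(z)$, and for $1\le j\le b$ let $\tau_j$ be the time at which $J_\gamma^{ba+j}$ is first exposed. By (6), this is done by a visit of order at least $a$ to a point $w_j=\gamma(t_j)$ with $t_j\in J_\gamma^{ba+j-1}$. We have $\theta(w_j)\ge\tau_{j-1}$: for $j=1$ by the preceding paragraph, and for $j\ge2$ by (7). The induction hypothesis gives
$$\tau_j\ge\tau_{j-1}+(b+1)^a\qquad(1\le j\le b).$$
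By (7) again, $\theta(w)\ge\tau_b$, so the induction hypothesis also gives $\tau\ge\tau_b+(b+1)^a$. Adding these $b+1$ inequalities proves $(*)$ for $a+1$.

*Step 5. Conclusion.* Since $q<(b+1)^h$, the claim shows that no visit of order at least $h$ occurs. By (5), all best replies received lie in $Y_1$. So, if no operation is lucky, the procedure runs identically on $G_0$ and $G_1$, and is wrong on one of them.

Now suppose that a randomized procedure with at most $q$ operations solves the problem on our class. For each fixed choice of the intervals, it is right on both $G_0$ and $G_1$ with probability at least $1/3$. So it makes a lucky operation with probability at least $1/3$. Averaging over the intervals contradicts Step 3. By (3), the theorem follows. $\square$

REMARK 1. In these games $f(\gamma(s_\gamma),\cdot)\ge\max\{f(u,\cdot),f(v,\cdot)\}$, so an excellent mixture of $u$ and $v$ always exists. A quantitative hypothesis names such a point, while a connectedness hypothesis supplies only a path that contains it. Theorem 1 separates these two kinds of information. Moving one point replaces every path built on it, and the search on those paths must begin again.

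For the upper bound we replace the induction on finite sets by a balanced tree of bisections.

LEMMA 2. *Consider an affine interval game. Let $p\in\Delta_k$ have positive coordinates, and let $N=\lceil\log(2h/\varepsilon)\rceil$. With $O(k^2N^h)$ operations one can find either a witness for* (A), *or a point $y$ with*
$$\sum_ip_if(e_i,y)\le\beta+\varepsilon/2.\tag{8}$$

PROOF. Put $\eta=\varepsilon/(2h)$. Take a rooted tree of depth at most $h$, with leaves $1,\dots,k$, in which every inner node has two children. For a node $w$, let $F_w$ be the average of the functions $f(e_i,\cdot)$ over the leaves under $w$, with weights proportional to $p_i$. Each $F_w$ is affine along the paths of $Y$. If $w$ has children $u$ and $v$, then $F_w$ is a convex combination of $F_u$ and $F_v$.

Every node carries a point $x_w\in X$. At a leaf, $x_i=e_i$. An inner node also carries an interval $[l_w,r_w]$, initially $[0,1]$. If $t_w$ is its midpoint, then $x_w=[x_u,x_v]_{t_w}$.

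Say that $y$ *refutes* a node $w$ at distance $j$ from the root if
$$f(x_w,y)\le\beta+j\eta\quad\text{and}\quad F_w(y)>\beta+h\eta.$$
No leaf can be refuted.

Given a point $y$ that refutes an inner node $w$, we *treat* $w$ as follows. If $F_u(y)\le F_v(y)$, replace $l_w$ by $t_w$ and store $y$ at $w$ as $y^-$. Otherwise replace $r_w$ by $t_w$ and store $y$ as $y^+$. After $N$ such halvings, $r_w-l_w\le\eta$. We can then produce a point that refutes a child of $w$. There are three cases.

(a) Let $l_w=0$. The Lipschitz condition gives $f(x_u,y^+)\le\beta+(j+1)\eta$. Also $F_u(y^+)\ge F_w(y^+)$. So $y^+$ refutes $u$.

(b) Let $r_w=1$. In the same way, $y^-$ refutes $v$.

(c) Otherwise both $y^-$ and $y^+$ are stored. Put $x=[x_u,x_v]_{l_w}$. Then $f(x,y^\pm)\le\beta+(j+1)\eta$. The function $F_u-F_v$ is affine along the path from $y^-$ to $y^+$, nonpositive at $y^-$ and positive at $y^+$. Let $y'$ be the point of this path at which it vanishes. Then
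$$F_u(y')=F_v(y')=F_w(y')>\beta+h\eta.$$
By (1) and (2),
$$\min\{f(x_u,y'),f(x_v,y')\}\le f(x,y')\le\beta+(j+1)\eta.$$
So $y'$ refutes $u$ or $v$.

Accordingly, at the $N$th halving we treat the refuted child, reset $[l_w,r_w]$ to $[0,1]$, and discard the points stored at $w$. The points $x_u$ and $x_v$ change only on such an occasion. Hence the stored points always refer to the current path, as (a)–(c) require.

The procedure now repeats one round. It computes the current points $x_w$ and asks for the best reply $y$ to the point $x$ at the root. If $f(x,y)>\beta$, then $x$ is a witness for (A). If (8) holds, we are also done. Otherwise $y$ refutes the root, and we treat the root.

Let $\nu_w$ be the number of treatments of $w$ up to the end of some round. It is zero at the leaves. At an inner node, $\nu_u+\nu_v=\lfloor\nu_w/N\rfloor$, and so
$$\nu_w+1\le N\big((\nu_u+1)+(\nu_v+1)\big).$$
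At the root this gives $\nu_w+1\le kN^h$. So there are at most $kN^h$ rounds. Each takes $O(k)$ operations, since the values $f(e_i,y')$ in (c) are known by affinity. $\square$

THEOREM 3. *For affine interval games, a deterministic procedure solves the minimax problem and finds a witness with*
$$O\big(k^3\,n\,(n+\log h+2)^h\big)$$
*operations.*

PROOF. We use the centre of gravity method of Levin [10] and Newman [13]. It rests on Grünbaum's theorem [4]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

Let $P_0=\Delta_k$. At step $j$, apply Lemma 2 to the centroid $p^j$ of $P_{j-1}$. Unless we find a witness for (A), we get a point $y_j$ whose payoff vector $a^j=(f(e_i,y_j))_{i\le k}$ satisfies $\langle p^j,a^j\rangle\le\beta+\varepsilon/2$. If all coordinates of $a^j$ are equal, then $y_j$ is a witness for (B). Otherwise put
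$$P_j=\{p\in P_{j-1}:\langle p,a^j\rangle\ge\langle p^j,a^j\rangle\}.$$
After $S=O(kn)$ steps, $\operatorname{vol}P_S<(\varepsilon/2)^{k-1}\operatorname{vol}\Delta_k$.

Let $p\in\Delta_k$. By comparing volumes, some point $p'$ of $(1-\varepsilon/2)p+(\varepsilon/2)\Delta_k$ lies outside $P_S$. So for some $j$,
$$\langle p,a^j\rangle\le\langle p',a^j\rangle+\varepsilon/2<\langle p^j,a^j\rangle+\varepsilon/2\le\beta+\varepsilon.$$
By von Neumann's minimax theorem, some convex combination of $a^1,\dots,a^S$ has all coordinates at most $\beta+\varepsilon$. Since the game is affine, at most $S-1$ path operations on $y_1,\dots,y_S$ produce a point with this payoff vector. That point is a witness for (B). The count follows from $N\le n+\log h+2$. $\square$

COROLLARY 4. *Let $Q(k,\varepsilon)$ be the least number of operations that solves the minimax problem for all affine interval games, with or without randomization. For fixed $k$ and $\varepsilon\to0$,*
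$$n^{h-o(1)}\le Q(k,\varepsilon)\le n^{h+1+o(1)}.$$
*Moreover, $Q(k,2^{-k})=k^{(1+o(1))\log k}$ as $k\to\infty$. In particular, $Q$ is not bounded by a polynomial in $k$ and $n$.*

PROOF. In both limits the hypothesis of Theorem 1 eventually holds, and $4h^2\log n=n^{o(1)}$. Apply Theorems 1 and 3. $\square$

## 3. Applications to the classical theorems

We first count the operations in the classical connectedness proof, which is the argument behind Theorem 1 and Lemma 4 of [11].

THEOREM 5. *For every interval game, a deterministic procedure solves the minimax problem and finds a witness with $O\big((n+\log k+4)^{k-1}\big)$ operations.*

PROOF. Put $\eta=\varepsilon/(2k)$ and $N=\lceil\log(1/\eta)\rceil$. We stop as soon as a best reply shows that (A) holds. By induction on $j$, we find for any $z_1,\dots,z_j\in X$ a point $y$ with $\max_if(z_i,y)\le\beta+2(j-1)\eta$. For $j=1$ take $R(z_1)$.

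Let $j\ge2$, and put $c=\beta+2(j-2)\eta$, $u=z_{j-1}$ and $v=z_j$. Let $y_t$ be the point found for $z_1,\dots,z_{j-2},[u,v]_t$. Then $f(u,y_0)\le c$ and $f(v,y_1)\le c$. By (1), for every $t$ at least one of $f(u,y_t)$ and $f(v,y_t)$ is at most $c$. So $N$ bisection steps give $l<r$ with
$$r-l\le\eta,\qquad f(u,y_l)\le c,\qquad f(v,y_r)\le c.$$
The function $f([u,v]_l,\cdot)$ is at most $c+\eta$ at $y_l$ and $y_r$. By (2) and (1), $\min\{f(u,\cdot),f(v,\cdot)\}\le c+\eta$ along the path from $y_l$ to $y_r$. A second bisection gives two parameters within $\eta$ of each other, with $f(u,\cdot)\le c+\eta$ at the first and $f(v,\cdot)\le c+\eta$ at the second. At the first, both functions are at most $c+2\eta$. By (2), $f(z_i,\cdot)\le c$ there for $i\le j-2$.

The step uses $N+2$ calls of the case $j-1$ and $O(N)$ further operations. Since $N+2\le n+\log k+4$, the bound follows. $\square$

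REMARK 2. Corollary 7 of [11] assumes $f\le g$, and its condition (iii) is $f(x,y)\ge\min\{f(x_0,y),g(x_1,y)\}$ on a connected set through $x_0$ and $x_1$. These imply the inequality in (1), and (A) is false for $\beta\ge\sup_X\inf_Yg$. So, when the connectedness is supplied by paths as in Definition 1, Theorem 5 and, for affine games, Theorem 3 construct points in the finite intersections used there. The games of Theorem 1 satisfy the hypotheses of that corollary with $f=g$, so the lower bound applies to it as well.

Under Fan's hypothesis the tree of bisections is not needed.

THEOREM 6. *Suppose that the paths of an interval game satisfy*
$$f([x,x']_t,y)\ge(1-t)f(x,y)+tf(x',y),$$
$$f(x,[y,y']_t)\le(1-t)f(x,y)+tf(x,y').$$
*Then the minimax problem can be solved, with a witness, by $O(k^2n)$ operations.*

PROOF. Given $p\in\Delta_k$, at most $k-1$ path operations produce $x$ with $f(x,\cdot)\ge\sum_ip_if(e_i,\cdot)$. Either $x$ is a witness for (A), or $R(x)$ satisfies (8). Use this in place of Lemma 2 in the proof of Theorem 3. By the second inequality, the final point has a payoff vector no larger than the chosen convex combination. $\square$

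Finally we show that the lower bound is not caused by quasi-concavity alone. It disappears when the paths are straight.

We need the following consequence of [3, Theorems 4.3.2 and 4.4.4]. Let a closed convex set $K\subset\mathbb R^D$ lie in a known ball of radius 1 and contain a known ball of radius $r\le1/2$. Let $p$ be a point of the larger ball at distance at least $r$ from $K$. Then a number of membership tests polynomial in $D$ and $\log(1/r)$ yields a unit vector $c$ with $\langle c,z-p\rangle\ge-r/2$ for all $z\in K$.

LEMMA 7. *Let $d\ge2$ and $0<\eta<1$. Suppose that, for each $p\in\Delta_d$ we choose, we receive a point $a\in\Delta_d$ and a function $\varphi$ on $\Delta_d$ which we can evaluate, such that*

(i) *$\varphi$ is quasi-concave and 1-Lipschitz for the $\ell_1$ norm;*

(ii) *$\varphi(p)\le0$ and $\varphi(a)\ge3\eta$.*

*Then a number of choices and evaluations polynomial in $d$ and $\log(1/\eta)$ yields functions $\varphi_1,\dots,\varphi_S$ with $\min_j\varphi_j<3\eta$ throughout $\Delta_d$.*

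PROOF. Work in the affine hull of $\Delta_d$, and put $r=\eta/d$ and $P_0=\Delta_d$. At step $j$ choose the centroid $p^j$ of $P_{j-1}$, receive $\varphi_j$, and put $K_j=\{\varphi_j\ge\eta\}$.

If $\varphi_j(z)\ge3\eta$, then $K_j$ contains $(1-\eta)z+\eta\Delta_d$, which contains a ball of radius $r$. So $K_j$ contains a known ball of radius $r$, by (ii). Also $p^j$ has Euclidean distance at least $r$ from $K_j$. Let $c_j$ be the unit vector given by the result just quoted, and put
$$P_j=\{z\in P_{j-1}:\langle c_j,z-p^j\rangle\ge0\}.$$
If $\min_{j\le S}\varphi_j(z)\ge3\eta$ for some $z$, then one ball of radius $r$ lies in every $K_j$. The concentric ball of radius $r/2$ then lies in $P_S$. By Grünbaum's theorem, this is impossible once $(1-1/e)^S<(r/2)^{d-1}$. $\square$

THEOREM 8. *Suppose that, in an interval game, $X$ and $Y$ are convex sets and all paths are segments, parametrized affinely. Then the minimax problem can be solved, with a witness, by a number of operations polynomial in $k$ and $n$.*

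PROOF. Put $\eta=\varepsilon/6$ and $x(p)=\sum_ip_ie_i$. If $\|p-p'\|_1=2\sigma$, there are $a,a'\in\Delta_k$ with
$$\frac{p+\sigma a}{1+\sigma}=\frac{p'+\sigma a'}{1+\sigma}.$$
The Lipschitz condition along two segments therefore shows that $p\mapsto f(x(p),y)$ is 1-Lipschitz for the $\ell_1$ norm. The same holds for convex combinations in $Y$. In what follows we stop whenever a witness appears.

Given $p$, let $y=R(x(p))$. If neither $x(p)$ nor $y$ is a witness, then $\varphi=f(x(\cdot),y)-\beta$ satisfies the conditions of Lemma 7, with a vertex as $a$. The lemma gives $y_1,\dots,y_S$ such that $\min_jf(x(p),y_j)<\beta+3\eta$ for all $p$.

Add $R(e_1),\dots,R(e_k)$ to this list; we may assume that $f(e_i,R(e_i))\le\beta$ for each $i$. For $q\in\Delta_{S+k}$, let $y(q)$ be the corresponding convex combination. By Sion's theorem [15], the minimax equality holds for a continuous quasi-concave–convex function on a product of simplices. Hence there is $q^*$ with $\max_if(e_i,y(q^*))\le\beta+3\eta$.

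Now apply Lemma 7 on $\Delta_{S+k}$. If $y(q)$ is not a witness, choose $i$ with $f(e_i,y(q))>\beta+\varepsilon$. Take $\varphi=\beta+\varepsilon-f(e_i,y(\cdot))$, with the vertex belonging to $R(e_i)$ as $a$. Every such function satisfies $\varphi(q^*)\ge3\eta$, so the conclusion of Lemma 7 cannot be reached. Hence a witness appears within polynomially many steps. $\square$

REMARK 3. Two questions remain open. For interval games that are not affine, Theorems 1 and 5 place the exponent of $n$ between $\lceil\log k\rceil$ and $k-1$, and these agree only for $k\le3$. Also, our paths need not depend continuously on their ends, as is usual for interval spaces. We do not know whether the lower bound survives if they are required to be Lipschitz in their ends.
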